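\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\clBB}{\overline{\mathbf{B}}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\CN}{\widehat{\mathbf{N}}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cl}{\overline}
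\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\title[The Clarke cones to gradient constraints]{The Clarke tangent and normal cones to nonconvex gradient constraints in Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded Lipschitz domain, and let $S\subset\RR^d$ be a compact set not contained in a hyperplane. We study the Clarke tangent cone in $W^{1,p}(\Omega)$ to the solution set of the inclusion $\nabla u\in S$. For $1<p<\infty$ we show that this cone is governed by the star-shaped kernel $K$ of $S$, rather than by the tangent cones of $S$. If $S$ is not star-shaped, then at every solution the only tangents are the constants, and every functional vanishing on constants is a norm limit of Fr\'echet normals at nearby solutions. If $K$ has interior points, then the cone at any solution $u$ is the closure of
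\[
\{v:\ \nabla v\in a\,(K-\nabla u)\ \text{a.e., for some } a\in C(\cl\Omega),\ a\ge0\}.
\]
For $p=1$, in contrast, the Clarke tangents are exactly the Bouligand tangents that satisfy $\nabla v\in\CT_S(\nabla u)$ a.e. Applications concern multiplier rules and the eikonal equation.
\end{abstract}

\maketitle

\section{Statement of the problem and review of the literature}

Let $1\le p<\infty$, let $\Omega\subset\RR^d$ be bounded, open and connected with Lipschitz boundary, and let $X_p:=W^{1,p}(\Omega)/\RR$, with the norm $\|u\|:=\|\nabla u\|_{L^p}$. A closed set $S\subset\RR^d$ defines the gradient constraint
\[
\Sol_p(S):=\{u\in X_p:\ \nabla u(x)\in S\ \text{a.e.}\}.
\]
The almost everywhere solutions of a Hamilton--Jacobi equation $H(\nabla u)=0$ form such a set. So do the admissible states of a scalar control problem of Dieudonn\'e--Rashevsky type, apart from the boundary conditions; see \cite{Wagner}.

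Necessary optimality conditions under this constraint require a linearization of it. Writing $\CT$ for the Clarke tangent cone, one would like to know whether
\begin{equation}\label{eq:question}
\CT_{\Sol_p(S)}(u)=\{v\in X_p:\ \nabla v(x)\in\CT_S(\nabla u(x))\ \text{a.e.}\}=:\cL(u),
\end{equation}
and, if not, what the correct formula is.

In Lebesgue spaces the corresponding problem was studied by Aubin and Frankowska \cite{AF}, Giner and Penot \cite{GP}, and Mehlitz and Wachsmuth \cite{MW}, under regularity assumptions on the pointwise sets. Evgeniev recently removed these assumptions.

\begin{theorem}[Evgeniev \cite{Ev}]\label{th:Ev}
Let $(T,\Sigma,\mu)$ be complete and $\sigma$-finite, $Z$ a separable Banach space, $1\le p<\infty$, and $S:T\rightrightarrows Z$ measurable with nonempty closed values. Denote by $\Sel_p(S)$ the set of $L^p$-selections of $S$, and let $g\in\Sel_p(S)$. Then $h\in L^p(T,Z)$ belongs to $\CT_{\Sel_p(S)}(g)$ if and only if $h(t)\in\CT_{S(t)}(g(t))$ a.e.
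\end{theorem}

For consequences concerning integral functionals see \cite{Ev2}. When $d=1$, differentiation maps $X_p$ isometrically onto $L^p$, so Theorem \ref{th:Ev} proves \eqref{eq:question} for every closed $S$ and every finite $p$. For Lipschitz ordinary differential inclusions $\dot x\in F(t,x)$, the solutions of the linearized inclusion are Clarke tangent to the set of trajectories; see Bivas and Minkov \cite{BM} and the work of Bivas, Krastanov and Ribarska discussed there.

When $d\ge2$, two gradients cannot in general be patched along a measurable set, and the methods based on decomposability do not apply. For convex $S$ one can use duality, which leads to multipliers that are measures, as in the Monge--Kantorovich equation \cite{BB}. For nonconvex $S$ there is an extensive existence and relaxation theory \cite{Ce,Fr,DM}, but we know of no computation of the Clarke cones. The result closest in spirit to ours is due to Harder and Wachsmuth \cite{HW}. They used homogenization to show that the limiting normal cone to the complementarity set in $H^1_0\times H^{-1}$ is very large.

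\section{Main contributions}

From now on $d\ge2$, and $S\subset\RR^d$ is compact and not contained in an affine hyperplane. No regularity of $S$ is assumed. The \emph{kernel} of $S$ is the compact convex set
\[
K:=\{k\in S:\ [k,\zeta]\subset S\ \text{for every }\zeta\in S\},
\]
and $S$ is \emph{star-shaped} if $K\ne\emptyset$. Put $P(\xi):=\cl{\cone}\,(K-\xi)$, with $P(\xi):=\{0\}$ if $K=\emptyset$. Its polar is $P(\xi)^0=\{\sigma:\sigma\cdot(k-\xi)\le0\ \text{for all }k\in K\}$. If $K\neq\emptyset$, we also define the convex cone
\[
\cV(u):=\{v\in X_p:\ \exists\,a\in C(\cl\Omega),\ a\ge0,\ \ \nabla v(x)\in a(x)(K-\nabla u(x))\ \text{a.e.}\}.
\]

\begin{maintheorem}\label{th:A}
Let $1<p<\infty$ and $u\in\Sol_p(S)$.
\begin{enumerate}[(a)]
\item Every $v\in\CT_{\Sol_p(S)}(u)$ satisfies $\nabla v\in P(\nabla u)$ a.e. In particular, if $S$ is not star-shaped, then
\[
\CT_{\Sol_p(S)}(u)=\{0\}\qquad\text{and}\qquad\CN_{\Sol_p(S)}(u)=X_p^*.
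\]
\item If $\inte K\ne\emptyset$, then
\[
\CT_{\Sol_p(S)}(u)=\cl{\cV(u)}.
\]
In this case $\ell\in X_p^*$ belongs to the Clarke normal cone $\CN_{\Sol_p(S)}(u)$ if and only if there are a finite Borel measure $\mu\ge0$ on $\cl\Omega$ and a bounded Borel map $(\sigma,\tau):\cl\Omega\to\RR^d\times\RR$ such that $\max_{k\in K}\sigma\cdot k\le\tau$ $\mu$-a.e. and
\begin{equation}\label{eq:repr}
\ell(h-au)=\int_{\cl\Omega}\big(\sigma\cdot(\nabla h-u\nabla a)-\tau a\big)\,d\mu\qquad\text{for all }h,a\in C^1(\RR^d).
\end{equation}
\item If $\Omega$ is convex and $u$ is affine with gradient $\xi$, then, whatever $K$ is,
\[
\CT_{\Sol_p(S)}(u)=\{v\in X_p:\ \nabla v\in P(\xi)\ \text{a.e.}\}.
\]
\end{enumerate}
\end{maintheorem}

Thus the Clarke cone depends on the global shape of $S$. Formula \eqref{eq:question} can fail even when $S$ is a smooth body and $u$ is affine with gradient in $\inte S$, so that the constraint is nowhere active.

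The additional normals do not come from convexification or from weak limits. Let $q$ be conjugate to $p$. For $\sigma\in L^q(\Omega,\RR^d)$ put $\ell_\sigma(v):=\int_\Omega\sigma\cdot\nabla v$. Every element of $X_p^*$ has this form.

\begin{maintheorem}\label{th:B}
Let $1<p<\infty$, $u\in\Sol_p(S)$, and let $\sigma\in L^q(\Omega,\RR^d)$ satisfy $\sigma\in P(\nabla u)^0$ a.e. Then there are $y_n\in\Sol_p(S)$ and bounded fields $\nu_n$, with $\nu_n(x)$ a proximal normal to $S$ at $\nabla y_n(x)$ a.e., such that $\ell_{\nu_n}$ is a Fr\'echet normal to $\Sol_p(S)$ at $y_n$ and
\[
\|y_n-u\|\to0,\qquad\|\ell_{\nu_n}-\ell_\sigma\|_{X_p^*}\to0.
\]
\end{maintheorem}

The pointwise Clarke cones reappear when $p=1$. Below $\BT$ denotes the Bouligand tangent cone.

\begin{maintheorem}\label{th:C}
Let $p=1$ and $u\in\Sol_1(S)$.
\begin{enumerate}[(a)]
\item $\CT_{\Sol_1(S)}(u)=\cL(u)\cap\BT_{\Sol_1(S)}(u)$.
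\item If $\nabla u$ takes its values in a compact subset of $\inte\co S$, then \eqref{eq:question} holds.
\item If $S$ contains the boundary of $\co S$, then
\[
\CT_{\Sol_1(S)}(u)=\cL(u)\cap\cl{\cone}\,\big(\Sol_1(\co S)-u\big).
\]
\end{enumerate}
\end{maintheorem}

One case is not completely settled here. If $p>1$ and $K$ is nonempty with empty interior, we obtain the upper estimate in Theorem \ref{th:A}(a), but an exact formula only in the situation of Theorem \ref{th:A}(c).

The proofs for $p>1$ exploit the fact that $\ell_\nu$ does not change when a divergence-free field supported in $\cl\Omega$ is added to $\nu$. We therefore let the gradient and the multiplier oscillate together. This uses the div--curl framework of Murat and Tartar \cite{Ta}; joint oscillations of a gradient and a flux were used for Euler--Lagrange equations by M\"uller and \v Sver\'ak \cite{MS}. There are two main new steps. Lemma \ref{le:hull} computes the div--curl lamination hull of the normal bundle of an arbitrary compact set, and this is where the kernel appears. Proposition \ref{pr:ekeland} passes from integrable multipliers to singular ones. For $p=1$ we combine the equi-integrable correction idea of \cite{Ev} with convex integration.

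\section{Preliminaries and notation}

We write $d_A$ for the distance to a set $A$, and $\clBB$ for the closed unit ball of $\RR^d$.

\begin{definition}
Let $A$ be a closed subset of a Banach space and $u\in A$. Then $v\in\CT_A(u)$ if for every $\eps>0$ there is $\lambda>0$ such that, for all $y\in A$ close enough to $u$ and all $\eta\in(0,\lambda]$, some $v'$ with $\|v'-v\|\le\eps$ satisfies $y+\eta v'\in A$. The cone $\CN_A(u)$ is the polar of $\CT_A(u)$. Finally, $v\in\BT_A(u)$ if $\liminf_{\eta\searrow0}d_A(u+\eta v)/\eta=0$.
\end{definition}

Equivalently, $v\in\CT_A(u)$ if $d_A(y_n+\eta_nv)=o(\eta_n)$ whenever $A\ni y_n\to u$ and $\eta_n\searrow0$. This cone is closed, convex and contained in $\BT_A(u)$; see \cite{Cl}.

We normalize Lebesgue measure so that $|\Omega|=1$, and put
\[
C:=\co S,\quad U:=\inte C,\quad D:=\operatorname{diam}S,\quad\cS:=\Sol_p(S),\quad\cC:=\Sol_p(C).
\]
Translating $S$ amounts to adding a fixed linear function to all solutions. Hence, unless stated otherwise, we assume that $r_0\clBB\subset U$ for some $r_0>0$, and that $r_0\clBB\subset\inte K$ if $\inte K\ne\emptyset$. Then $|\xi|\le D$ on $C$. When values are needed, elements of $X_p$ are represented by functions of mean zero. The elements of $\cC$ are equi-Lipschitz on $\cl\Omega$. On $\cC$, convergence in $X_p$ is equivalent to convergence of the gradients in $L^1$, and it implies uniform convergence.

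For $\xi\in C$ and $g\in\RR^d$ define
\[
R(\xi,g):=\min\Big\{\sum_i\lambda_i|\zeta_i-g|:\ \zeta_i\in S,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\zeta_i=\xi\Big\}
\]
and $\rho(\xi):=R(\xi,\xi)\le D$. The function $R$ is convex and lower semicontinuous in $\xi$, and $1$-Lipschitz in $g$. We have $R(\xi,g)\ge|\xi-g|$, with equality for $\xi\in S$. The oscillation of $R(\cdot,g)$ on $C$ is at most $D$, so $R(\cdot,g)$ is Lipschitz on compact subsets of $U$, uniformly in $g$. For $\xi,\xi_0\in C$, $k\in K$ and $t\in[0,1]$,
\begin{gather}
R((1-t)\xi+t\xi_0,g)\le R(\xi,g)+tD,\label{eq:R}\\
\rho((1-t)\xi+t\xi_0)\le\rho(\xi)+2tD,\qquad\rho((1-t)\xi+tk)\le\rho(\xi).\label{eq:rho}
\end{gather}
The first two estimates follow from the properties just listed. For the last one, replace each $\zeta_i$ by $(1-t)\zeta_i+tk\in S$.

A \emph{step function} on an open set is a function that is constant on each of finitely many disjoint open \emph{cells}, which cover the set up to a null set. A Lipschitz function is \emph{piecewise affine} if its gradient is a step function. The next two lemmas are versions of classical constructions \cite{Ce,Fr,DM}.

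\begin{lemma}\label{le:smooth}
\begin{enumerate}[(a)]
\item Let $A:\cl\Omega\rightrightarrows\RR^d$ be Hausdorff continuous with compact convex values, and let $\nabla w\in A$ a.e. Then there are $w_n\in C^\infty(\RR^d)$ such that $w_n\to w$ uniformly on $\cl\Omega$ and in $W^{1,p}(\Omega)$, and $\max_{x\in\cl\Omega}d_{A(x)}(\nabla w_n(x))\to0$.
\item Let $w\in\cC$ and $g\in L^1(\Omega,\RR^d)$. Then there are $w_n\to w$, in the same sense, with $\nabla w_n\in U$ and $\limsup_n\int R(\nabla w_n,g)\le\int R(\nabla w,g)$. They may be taken either smooth or piecewise affine.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a finite smooth partition of unity $(\varphi_i)$ near $\cl\Omega$, subordinate to $\Omega$ and to the boundary charts. Let $w_{i,n}$ be mollifications of a Lipschitz extension of $w$, with the kernels shifted into $\Omega$. For $x\in\cl\Omega\cap\operatorname{supp}\varphi_i$, the vector $\nabla w_{i,n}(x)$ is then an average of $\nabla w$ over a ball in $\Omega$ lying within $o(1)$ of $x$. The functions $w_n:=\sum\varphi_iw_{i,n}$ have the required properties, because
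$\nabla w_n=\sum\varphi_i\nabla w_{i,n}+\sum(w_{i,n}-w)\nabla\varphi_i$.

(b) Apply (a) to $(1-t)w$ and $A=(1-t)C\subset U$, use \eqref{eq:R}, and take a diagonal sequence as $t\to0$. Interpolation on fine regular triangulations gives piecewise affine functions.
\end{proof}

A \emph{test function} on a bounded open set $\omega$ is a Lipschitz function on $\RR^d$ that vanishes outside $\omega$ and is piecewise affine on $\omega$. By Vitali's theorem, $\omega$ is exhausted, up to a null set, by disjoint small homothetic copies of any given open polytope. By rescaling, a test function on the polytope can therefore be \emph{transplanted} to $\omega$, with the same distribution of the gradient and with arbitrarily small supremum norm.

\begin{lemma}\label{le:test}
Let $\omega$ be bounded and open, $t\in(0,1)$ and $\kappa>0$.
\begin{enumerate}[(a)]
\item For every unit vector $e$ there are $s\le\kappa$ and a test function $r$ such that $\nabla r=(1-t)e$ on a fraction $t(1-s)$ of $\omega$, $\nabla r=-te$ on a fraction $(1-t)(1-s)$, and $|\nabla r|\le\kappa$ on the rest.
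\item For every $\xi\in U$ there is a test function $\phi$ with $\xi+\nabla\phi\in S$ a.e. in $\omega$. If $\xi=(1-t)\zeta+t\xi_0$ with $\zeta\in S$ and $\xi_0\in U$, one can have $\xi+\nabla\phi=\zeta$ on a fraction at least $1-t-\kappa$ of $\omega$.
\item For every $\xi\in U$ and $g\in\RR^d$ there is a test function $\phi$ with $\xi+\nabla\phi\in S$ a.e. in $\omega$ and $\int_\omega|\xi+\nabla\phi-g|\le(R(\xi,g)+\kappa)|\omega|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $e=e_1$. On $(0,1)\times(-N,N)^{d-1}$, with $N$ large, let
\[
r(x):=\min\{(1-t)x_1,\ t(1-x_1),\ \kappa(N-|x_2|),\dots,\kappa(N-|x_d|)\}.
\]
The ratio of the first two fractions is determined by $\int\partial_1r=0$.

(b) Choose finitely many $\zeta_i\in S$ with $\xi\in\inte\co\{\zeta_i\}$, and transplant the pyramid $(1+\min_i(\zeta_i-\xi)\cdot x)_+$. For the second assertion write $\xi_0-\zeta=\alpha e$ with $|e|=1$, and use (a), decreasing $\kappa$ if necessary. Then $\xi+\alpha\nabla r$ equals $\zeta$ on the required fraction and lies in $U$ on the other cells. Fill those cells with pyramids.

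(c) Let $\widetilde R(\xi)$ be the infimum of the mean of $|\xi+\nabla\phi-g|$ over the test functions on a cube with $\xi+\nabla\phi\in S$. By (b), $\widetilde R$ is bounded on $U$, and $\widetilde R((1-t)\zeta+t\xi)\le|\zeta-g|+tD$ for $\zeta\in S$. It is convex, as one sees by using (a) and inserting nearly optimal test functions in the cells. If $\xi=\sum\lambda_i\zeta_i$, then $\xi=\sum\lambda_i((1-t)\zeta_i+t\xi)$. Hence $\widetilde R(\xi)\le R(\xi,g)+tD$ for every $t\in(0,1)$.
\end{proof}

\section{Normals generated by oscillations}

In this section $1<p<\infty$ and $m:=\min\{p,2\}>1$. For $\zeta\in S$ and $M\ge0$ let
\[
N^M(\zeta):=\{\nu\in\RR^d:\ \nu\cdot(\zeta'-\zeta)\le M|\zeta'-\zeta|^2\ \text{for all }\zeta'\in S\}.
\]
The union of these sets over $M$ is the proximal normal cone to $S$ at $\zeta$. If $y\in\cS$ and $\nu$ is a bounded field with $\nu\in N^M(\nabla y)$ a.e., then
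\begin{equation}\label{eq:frechet}
\ell_\nu(y'-y)\le M\int|\nabla y'-\nabla y|^2\le MD^{2-m}\|y'-y\|^m\qquad\text{for all }y'\in\cS.
\end{equation}
In particular, $\ell_\nu$ is a Fr\'echet normal to $\cS$ at $y$.

We call two pairs $(\xi_1,\sigma_1),(\xi_2,\sigma_2)\in\RR^d\times\RR^d$ \emph{compatible} if $(\xi_1-\xi_2)\cdot(\sigma_1-\sigma_2)=0$.

\begin{lemma}\label{le:hull}
Let $\cN\subset C\times\RR^d$ be closed. Suppose that
\begin{enumerate}[(i)]
\item $\cN$ contains $C\times\{0\}$ and all pairs $(\zeta,\nu)$ with $\zeta\in S$ and $\nu$ a proximal normal to $S$ at $\zeta$;
\item $(\xi,\sigma)\in\cN$ implies $(\xi,c\sigma)\in\cN$ for all $c\ge0$;
\item $\cN$ contains the segment joining any two compatible pairs of $\cN$.
\end{enumerate}
Then $(\xi,\sigma)\in\cN$ whenever $\xi\in C$ and $\sigma\in P(\xi)^0$.
\end{lemma}

\begin{proof}
By (ii) and (iii), each fibre $\cN(\xi):=\{\sigma:(\xi,\sigma)\in\cN\}$ is a convex cone. Call an affine function $f$ on $\RR^d$ \emph{good} if either $f\le0$ on $C$, or there is $\xi\in C$ with $f(\xi)=0$ and $\nabla f\in\cN(\xi)$. Such a point $\xi$ will be called a witness for $f$. Since $C$ is compact, the good functions form a closed cone, not yet known to be convex.

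\emph{Step 1. Every zero $\xi\in U$ of a good function $f$ is a witness.}
If $f\le0$ on $C$, then $f=0$. Otherwise let $\xi_1$ be a witness, and write $\xi=t\xi_1+(1-t)\xi_2$ with $\xi_2\in C$ and $t\in(0,1)$. Then $f(\xi_2)=0$, so $(\xi_1,\nabla f/t)$ and $(\xi_2,0)$ are compatible. The segment joining them contains $(\xi,\nabla f)$.

\emph{Step 2. If $f$ is good and $h$ is affine with $h\le f$ on $C$, then $h$ is good.}
By closedness we may assume that $h<f$ on $C$. We may also assume that $\max_Sh=\max_Ch>0$. Then $f$ has a witness $\xi_1$. Let
\[
c:=\max\{h(\zeta')/f(\zeta'):\ \zeta'\in S,\ h(\zeta')\ge0\}\in(0,1),
\]
let $\zeta$ be a maximizer, and put $g:=h-cf$. Then $g\le0$ on $S$. Indeed, this holds by the choice of $c$ where $h\ge0$, and elsewhere $h<\min\{0,f\}\le cf$. Since $g(\zeta)=0$, we have $\nabla g\in N^0(\zeta)$.

Put $\alpha:=cf(\zeta)=h(\zeta)>0$, $\beta:=-g(\xi_1)=-h(\xi_1)>0$ and $t:=\alpha/(\alpha+\beta)$. The pairs
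\[
\big(\xi_1,\,c\nabla f/t\big)\qquad\text{and}\qquad\big(\zeta,\,\nabla g/(1-t)\big)
\]
belong to $\cN$. They are compatible, since both second components have scalar product $\alpha+\beta$ with $\zeta-\xi_1$. Hence $\nabla h\in\cN(\xi)$ at $\xi:=t\xi_1+(1-t)\zeta$. Moreover, $h(\xi)=-t\beta+(1-t)\alpha=0$.

\emph{Step 3. If the sum of two good functions $f_1,f_2$ is positive on $C$, then $\cN=C\times\RR^d$.}
After scaling, $f_1+f_2\ge3$ on $C$. Each $f_i$ is nonpositive somewhere on $C$, so the open set $O:=\{\xi\in U:1<f_1(\xi)<2\}$ is nonempty. Let $\xi\in O$ and $f:=f_1-f_1(\xi)$. On $C$ we have $f\le f_1-1$ and $-f\le f_2-1$. If $h$ is affine, $h(\xi)=0$ and $h\le1$ on $C$, then $h+f$ and $h-f$ are good by Step 2. By Step 1 their gradients lie in $\cN(\xi)$, and hence so does $\nabla h$. Thus $\cN(\xi)=\RR^d$ for all $\xi\in O$.

By Step 2, every affine function that is nonpositive at some point of $O$ is now good. Given $\xi\in U$, use $d\ge2$ to choose $\xi_1,\xi_2\in O$ with $\xi_1-\xi$ and $\xi_2-\xi$ linearly independent. By Step 1, the convex cone $\cN(\xi)$ contains the two distinct half-spaces $\{\sigma:\sigma\cdot(\xi_i-\xi)\le0\}$, so it equals $\RR^d$. Since $\cN$ is closed, the claim follows.

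The lemma is therefore proved in the situation of Step 3, and we exclude this situation from now on.

\emph{Step 4. The sum of two good functions $f_1,f_2$ is good.}
Fix $\kappa>0$. The functions $h_i:=f_i-\kappa$ are good by Step 2, and it suffices to show that $h_1+h_2$ is good. If $h_1,h_2$ have a common zero in $U$, this follows from Step 1. Otherwise we separate the origin from the convex set $(h_1,h_2)(U)\subset\RR^2$. This gives $(\alpha_1,\alpha_2)\ne0$ with $\alpha_1h_1+\alpha_2h_2\ge0$ on $C$, where we may assume $\alpha_1\ge\alpha_2$. If $\alpha_2\ge0$, then $\alpha_1f_1+\alpha_2f_2>0$ on $C$, which was excluded. Hence $\alpha_2<0$, and $h_1+h_2\le(1+\alpha_1/|\alpha_2|)h_1$ on $C$. The coefficient is nonnegative, so Step 2 applies.

\emph{Step 5. Every affine $f$ with $f\le0$ on $K$ is good.}
Otherwise there is a linear functional $h\mapsto b\cdot\nabla h+c\,h(0)$ that is positive at $f$ and nonpositive on the closed convex cone of good functions. Since $-1$ is good, $c\ge0$. If $c=0$, testing with $h(\xi)=b\cdot\xi-\max_{\zeta\in C}b\cdot\zeta$ gives $b=0$, which is impossible. Hence $c>0$. The point $k:=b/c$ satisfies $f(k)>0$, and $h(k)\le0$ for every good $h$. In particular, $\nu\cdot(k-\zeta)\le0$ for every proximal normal $\nu$ at every $\zeta\in S$.

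This forces $k\in K$, by a form of Krasnosel'skii's lemma \cite{Kr}, and so contradicts $f(k)>0$. Indeed, let $\zeta_0\in S$ and $\xi(s):=k+e^{-s}(\zeta_0-k)$. If $\zeta\in S$ is nearest to $\xi=\xi(s)$, then $\xi-\zeta$ is a proximal normal at $\zeta$. The upper right derivative of $d_S^2(\xi(s))$ is therefore at most
\[
2(\xi-\zeta)\cdot(k-\xi)\le2(\xi-\zeta)\cdot(k-\zeta)\le0.
\]
Hence $\xi(s)\in S$ for all $s\ge0$, and $[k,\zeta_0]\subset S$.

\emph{Step 6. Conclusion.}
Let $\xi\in C$ and $\sigma\in P(\xi)^0$. By Step 5, $f(\xi'):=\sigma\cdot(\xi'-\xi)$ is good. If $f\le0$ on $C$, then $\xi$ is a convex combination of points $\zeta_i\in S$ with $f(\zeta_i)=0$. Since $\sigma\in N^0(\zeta_i)$, (i) and (iii) give $(\xi,\sigma)\in\cN$. Otherwise there are $\xi_n\in U$ with $\xi_n\to\xi$ and $f(\xi_n)>0$. Steps 2 and 1, applied to $f-f(\xi_n)$, give $(\xi_n,\sigma)\in\cN$, and we pass to the limit.
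\end{proof}

An \emph{$M$-pattern} at $\xi\in U$ on a bounded open set $\omega$ is a triple $(\phi,\psi,\nu)$ in which
\begin{itemize}
\item $\phi$ is a test function with $\xi+\nabla\phi\in S$ a.e. in $\omega$;
\item $\psi$ is a bounded field that vanishes outside $\omega$ and is divergence free in $\RR^d$;
\item $\nu$ is a bounded field with $\nu\in N^M(\xi+\nabla\phi)$ a.e. in $\omega$.
\end{itemize}
Patterns are transplanted in the same way as test functions. If $\omega\subset\Omega$, then $\ell_\psi=0$, by the density of smooth functions in $W^{1,p}(\Omega)$. With $Q$ a cube of measure one, define on $U\times\RR^d$
\[
G_M(\xi,\sigma):=\inf\Big\{\int_Q|\sigma+\psi-\nu|^q:\ (\phi,\psi,\nu)\ \text{is an $M$-pattern at $\xi$ on }Q\Big\},
\]
and let $G$ be the decreasing limit of $G_M$ as $M\to\infty$.

\begin{lemma}\label{le:G}
The functions $G_M$ and $G$ are continuous, $0\le G\le G_M\le|\sigma|^q$, and $G(\xi,\cdot)^{1/q}$ is sublinear. Moreover,
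\begin{equation}\label{eq:G}
G((1-t)\xi+t\xi_0,\sigma)\le t|\sigma|^q\qquad\text{for all }\xi_0\in U,\ t\in(0,1],
\end{equation}
whenever $\xi\in C$ and $\sigma\in P(\xi)^0$. In particular, $G(\xi,\sigma)=0$ if $\xi\in U$ and $\sigma\in P(\xi)^0$.
\end{lemma}

\begin{proof}
The upper bound follows from Lemma \ref{le:test}(b), with $\psi=\nu=0$.

Let $z_i=(\xi_i,\sigma_i)\in U\times\RR^d$ be compatible, and $z=tz_1+(1-t)z_2$. There is a unit vector $e$ with $\xi_1-\xi_2=\alpha e$ and $b:=\sigma_1-\sigma_2\perp e$; when $\xi_1=\xi_2$ this uses $d\ge2$. With $r$ from Lemma \ref{le:test}(a), put
\begin{equation}\label{eq:wave}
\phi:=\alpha r,\qquad\psi:=(\nabla r\cdot e)\,b-(\nabla r\cdot b)\,e.
\end{equation}
Then $\psi$ is divergence free. The step function $z+(\nabla\phi,\psi)$ equals $z_1$ on a fraction at most $t$, equals $z_2$ on a fraction at most $1-t$, and is within $O(\kappa)$ of $z$ on the remaining fraction, which is at most $\kappa$. Inserting nearly optimal patterns in the cells and letting $\kappa\to0$, we get $G_M(z)\le tG_M(z_1)+(1-t)G_M(z_2)$. The same inequality follows for $G$.

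In particular, $G_M$ and $G$ are convex in each variable separately. Being locally bounded, they are continuous. Scaling $\psi$, $\nu$ and $M$ shows that $G(\xi,\cdot)$ is positively $q$-homogeneous, so its $q$-th root is sublinear.

Let $\cN$ be the set of all $(\xi,\sigma)\in C\times\RR^d$ that satisfy \eqref{eq:G}. We check the hypotheses of Lemma \ref{le:hull}. The set $\cN$ is closed, contains $C\times\{0\}$, and satisfies (ii). If $\sigma$ is a proximal normal at $\zeta\in S$, use the second assertion of Lemma \ref{le:test}(b). Take $\psi=0$, take $\nu=\sigma$ where the gradient equals $\zeta$, and $\nu=0$ elsewhere. This gives (i). The left side of \eqref{eq:G} is convex in $t$ and at most $|\sigma|^q$ at $t=1$. Hence \eqref{eq:G} holds as soon as the left side tends to $0$ with $t$. Since the map $(\xi,\sigma)\mapsto((1-t)\xi+t\xi_0,\sigma)$ preserves compatibility, (iii) follows from the convexity proved above.

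Lemma \ref{le:hull} now gives \eqref{eq:G}. For the last assertion take $\xi_0=\xi$ and let $t\to0$.
\end{proof}

Let $w\in\cC$, and let $\sigma$ be a bounded field that vanishes a.e. on $\{\nabla w\notin U\}$. We call such a field \emph{admissible} for $w$, and put
\[
\Gamma(w,\sigma):=\Big(\int_{\{\nabla w\in U\}}G(\nabla w,\sigma)\Big)^{1/q}.
\]
A pattern may move the gradient far from its original value. To stay near a given solution, we first concentrate the flux in thin layers and use patterns only there.

\begin{proposition}\label{pr:layers}
Let $u\in\cS$, $w\in\cC$, $\theta\in(0,1)$, $\kappa>0$, and let $\sigma$ be admissible for $w$. Then there are a number $M$, functions $y_n\in\cS$ converging weakly to $w$, and bounded fields $\nu_n$ with $\nu_n\in N^M(\nabla y_n)$ a.e., such that
\begin{align*}
\limsup_n\|\nabla y_n-\nabla u\|_{L^1}&\le\int R(\nabla w,\nabla u)+\theta D,\\
\limsup_n\|\ell_{\nu_n}-\ell_\sigma\|&\le\theta^{-1/p}\,\Gamma(w,\sigma)+\kappa.
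\end{align*}
\end{proposition}

\begin{proof}
Set $G_M(\xi,0):=0$ for $\xi\in\partial C$. Since $(1-q)/q=-1/p$, dominated convergence gives $M$ with
\[
\Big(\theta\int G_M(\nabla w,\sigma/\theta)\Big)^{1/q}\le\theta^{-1/p}\Gamma(w,\sigma)+\kappa.
\]
Take piecewise affine $w_n$ from Lemma \ref{le:smooth}(b), with $g=\nabla u$ and $\nabla w_n\to\nabla w$ a.e. Take also $C$-valued step functions $g_n\to\nabla u$ and uniformly bounded step functions $\sigma_n\to\sigma$, both converging a.e. Then
\[
\int G_M(\nabla w_n,\sigma_n/\theta)\to\int G_M(\nabla w,\sigma/\theta).
\]
Here we use the continuity of $G_M$ where $\nabla w\in U$, and the bound $|\sigma_n/\theta|^q\to0$ elsewhere.

Consider a cell on which $(\nabla w_n,\sigma_n,g_n)$ has the constant value $(\xi,s,g)$. Let $\psi$ be the field in \eqref{eq:wave}, with $b=s/\theta$, $e\perp b$ and $t=\theta$. Then $s+\psi=s/\theta$ on an open subset occupying a fraction at most $\theta$ of the cell. On the rest of the cell $s+\psi=0$, except on a set of arbitrarily small measure on which it stays bounded. In the first subset insert a nearly optimal pattern for $G_M(\xi,s/\theta)$. In the rest insert a test function from Lemma \ref{le:test}(c), and take $\nu=0$.

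Do this in all cells, with test functions of small supremum norm. We obtain $y_n\in\cS$, whose gradients converge weakly to $\nabla w$, and fields $\nu_n,\psi_n$ with $\nu_n\in N^M(\nabla y_n)$ and $\ell_{\psi_n}=0$. They satisfy
\begin{align*}
\int|\nabla y_n-g_n|&\le\int R(\nabla w_n,g_n)+\theta D+\frac1n,\\
\int|\sigma_n+\psi_n-\nu_n|^q&\le\theta\int G_M(\nabla w_n,\sigma_n/\theta)+\frac1n.
\end{align*}
The conclusion follows, since $\|\ell_{\nu_n}-\ell_\sigma\|\le\|\sigma_n+\psi_n-\nu_n\|_{L^q}+\|\sigma_n-\sigma\|_{L^q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
By truncation and a diagonal argument we may assume that $\sigma$ is bounded. Let $\theta\in(0,1)$, $t:=\theta^q$ and $w:=(1-t)u$. Then $\nabla w\in U$ a.e. By \eqref{eq:R} and \eqref{eq:G}, we have $\int R(\nabla w,\nabla u)\le tD$ and $\Gamma(w,\sigma)\le\theta\|\sigma\|_{L^q}$. Proposition \ref{pr:layers} gives $M$, $y\in\cS$ and a bounded field $\nu\in N^M(\nabla y)$ with
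\[
\|\nabla y-\nabla u\|_{L^1}\le2\theta D,\qquad\|\ell_\nu-\ell_\sigma\|\le\theta^{1-1/p}\|\sigma\|_{L^q}+\theta.
\]
Let $\theta\to0$ and recall \eqref{eq:frechet}.
\end{proof}

\section{The main result in $W^{1,p}$ for $1<p<\infty$}

We first construct tangents.

\begin{proposition}\label{pr:suff}
Let $u\in\cS$. If $\inte K\ne\emptyset$, then $\cl{\cV(u)}\subset\CT_{\cS}(u)$. If $\Omega$ is convex and $\nabla u\equiv\xi$, then every $v\in X_p$ with $\nabla v\in P(\xi)$ a.e. belongs to $\CT_{\cS}(u)$.
\end{proposition}

\begin{proof}
Suppose that there is $M>0$ such that to all $y\in\cS$ near $u$ one can assign functions $v_y$ with
\begin{equation}\label{eq:suff}
\nabla v_y\in[0,M]\,(K-\nabla y)\ \text{a.e.},\qquad v_y\to v\ \text{as }y\to u.
\end{equation}
By the definition of $K$, we have $y+\eta v_y\in\cS$ for $0<\eta\le1/M$. Hence $v\in\CT_{\cS}(u)$.

Let $r_0\clBB\subset K$, let $v\in\cV(u)$ with coefficient $a$, and let $\beta>0$. Choose $\tilde a\in C^1(\RR^d)$ with $0\le\tilde a-a-\beta\le\beta r_0/(2D)$ on $\cl\Omega$, and put $v_y:=v-\beta u+\tilde a(u-y)$. For $y$ near $u$ we have $|u-y|\,|\nabla\tilde a|\le\beta r_0/2$ on $\cl\Omega$, and therefore
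\begin{equation}\label{eq:atilde}
\nabla v_y+\tilde a\nabla y=(\nabla v+a\nabla u)+(\tilde a-a-\beta)\nabla u+(u-y)\nabla\tilde a\in aK+\beta K\subset\tilde aK.
\end{equation}
Thus $v-\beta u$ satisfies \eqref{eq:suff}. Since the Clarke cone is closed, the first assertion follows.

For the second assertion we may assume $K\ne\emptyset$. This time we translate $S$ so that $\xi=0$ and $u=0$. By dilation, mollification and the addition of a small linear function, we may assume that $v$ is smooth near $\cl\Omega$ and that
\[
\nabla v\in\ri P(0)=\bigcup_{a>0}a\ri K;
\]
for this identity see \cite[Theorem 6.6 and Corollary 6.8.1]{Ro}.

If $0\notin\aff K$, choose $e$ with $e\cdot k=1$ on $K$, and put $v_y(x):=v(x-y(x)e)$. Writing $\nabla v(x-y(x)e)=ak$ with $k\in K$, we get $a=e\cdot\nabla v(x-y(x)e)$ and $\nabla v_y=a(k-\nabla y)$. So \eqref{eq:suff} holds.

If $V:=\aff K$ contains $0$, then $\{(\zeta,a):a>0,\ \zeta\in a\ri K\}$ is convex and open in $V\times\RR$. A partition of unity gives a smooth $\alpha:\ri P(0)\to(0,\infty)$ with $\zeta\in\alpha(\zeta)\ri K$. Let $a:=\alpha(\nabla v)$ and $v_y:=v-ay$. The Hessian of $v$ is symmetric with range in $V$, so $\nabla a\in V$. Hence $\nabla v_y+a\nabla y=\nabla v-y\nabla a\in aK$ when $y$ is uniformly small, and \eqref{eq:suff} holds again.
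\end{proof}

We turn to the reverse inclusions.

\begin{proof}[Proof of Theorem \ref{th:A}(a) and (c)]
Let $v\in\CT_{\cS}(u)$. Let $\sigma(x)$ be the normalized projection of $\nabla v(x)$ onto $P(\nabla u(x))^0$, with $\sigma(x)=0$ if the projection vanishes. Then $\sigma\cdot\nabla v=d_{P(\nabla u)}(\nabla v)$. Take $y_n,\nu_n$ from Theorem \ref{th:B}, and let $\eps>0$. For large $n$ and all small $\eta$, there is $v'$ with $\|v'-v\|\le\eps$ and $y_n+\eta v'\in\cS$. Since $\ell_{\nu_n}$ is a Fr\'echet normal at $y_n$, letting $\eta\to0$ gives $\ell_{\nu_n}(v)\le\eps\|\ell_{\nu_n}\|$. Hence $\ell_\sigma(v)\le0$, which proves (a). Together with Proposition \ref{pr:suff}, this proves (c).
\end{proof}

Part (b) needs more, because the constraint can also act on null sets; see Example \ref{ex:null}. For the rest of the section assume $r_0\clBB\subset\inte K$, and fix $u\in\cS$, $v\in\CT_{\cS}(u)$ and $\eps>0$. Choose $\delta,\lambda>0$ such that
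\begin{equation}\label{eq:T}
\begin{gathered}
\text{for all $y\in\cS$ with $\|\nabla y-\nabla u\|_{L^1}<4\delta$ and all $\eta\in(0,\lambda]$,}\\
\text{there is $v'$ with $\|v'-v\|\le\eps$ and $y+\eta v'\in\cS$.}
\end{gathered}
\end{equation}
Fix $\theta\in(0,1)$ with $\theta D<\delta$, and let $c:=\|v\|+\eps$. For $w\in\cC$ put
\[
E(w):=\int\big(|\nabla w-\nabla u|+\rho(\nabla w)\big).
\]
The properties of $R$ give
\begin{equation}\label{eq:E}
\int R(\nabla w,\nabla u)\le E(w)\le3\int R(\nabla w,\nabla u).
\end{equation}
We shall compare $\cS$ with the closed convex sets
\[
\cA(w):=\{z\in X_p:\ \nabla z(x)\in\co(K\cup\{\nabla w(x)\})\ \text{a.e.}\}\subset\cC.
\]

\begin{lemma}\label{le:step}
Let $w\in\cC$ with $E(w)\le3\delta$, let $\sigma$ be admissible for $w$, and let $\beta>0$. For all sufficiently small $\eta>0$ there is $v_\eta$ such that
\[
\|v_\eta-v\|\le\eps,\qquad w+\eta v_\eta\in\cC,\qquad\ell_\sigma(v_\eta)\le c\,\theta^{-1/p}\Gamma(w,\sigma)+\beta.
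\]
\end{lemma}

\begin{proof}
Take $M,y_n,\nu_n$ from Proposition \ref{pr:layers} with $\kappa=\beta/(2c)$, and fix $\eta\in(0,\lambda]$. By \eqref{eq:E}, property \eqref{eq:T} applies to $y_n$ for large $n$. It gives $v_n$ with $\|v_n-v\|\le\eps$ and $y_n+\eta v_n\in\cS$. By \eqref{eq:frechet},
\[
\ell_\sigma(v_n)\le c\|\ell_{\nu_n}-\ell_\sigma\|+MD^{2-m}c^m\eta^{m-1}.
\]
The last term is at most $\beta/2$ for small $\eta$, independently of $n$. Since $\cC$ is weakly closed, any weak cluster point $v_\eta$ of $(v_n)$ has the required properties.
\end{proof}

\begin{proposition}\label{pr:ekeland}
Let $z\in\cC$ with $E(z)\le2\delta$, and let $\ell\in X_p^*$ attain its maximum over $\cA(z)$ at $z$. Then $\ell(v)\le\eps\|\ell\|$.
\end{proposition}

\begin{proof}
Assume $\|\ell\|=1$, and write $A(x):=\co(K\cup\{\nabla z(x)\})$. We replace the constraint $\nabla w\in A$ by a quadratic penalty, in order to obtain a bounded multiplier. Two further penalties will make Lemma \ref{le:step} applicable: one keeps $E$ small, and the other keeps the gradient away from $\partial C$ on most of $\Omega$.

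\emph{Step 1. The penalties.}
Fix a smooth $\chi:\RR\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$, $\chi=1$ on $[2/3,\infty)$ and $0\le\chi'\le4$. For a compact convex $B$ with $K\subset B\subset C$, and $t\in(0,1)$, let
\[
\Psi_{B,t}(\xi):=r_0t\,\chi\big(d_{(1-t)B}(\xi)/(r_0t)\big).
\]
Its gradient is bounded by $4$ and is Lipschitz, uniformly in $B$. Where $\Psi_{B,t}$ takes its maximal value $r_0t$, the gradient vanishes. At any other point, projection onto $(1-t)B$ gives
\begin{equation}\label{eq:unsat}
\xi=(1-t)b+t\xi_0\in U,\qquad b\in B,\quad|\xi_0|<r_0,
\end{equation}
where $\xi_0$ is an outer normal to $B$ at $b$. Since $K\subset B$, we have $\xi_0\in P(b)^0$. The vector $\nabla\Psi_{B,t}(\xi)$ is a nonnegative multiple of $\xi_0$. Hence, by \eqref{eq:G},
\begin{equation}\label{eq:GPsi}
G(\xi,\nabla\Psi_{B,t}(\xi))^{1/q}\le4t^{1/q}\qquad\text{for all }\xi\in U.
\end{equation}

\emph{Step 2. The parameters.}
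Fix $\beta\in(0,1)$. Choose, in the following order,
\begin{enumerate}[(i)]
\item $L>0$ with $2D^2/(Lr_0)\le\delta/2$;
\item $t\in(0,1)$ with $3tD+2tD/\beta\le\delta/2$ and $4Lt^{1/q}\le\beta$;
\item $n$ such that $F_0(w):=-\ell(w-z)+n\int d^2_{A}(\nabla w)\ge-tD$ for all $w\in\cC$;
\item $L'>0$ such that $\gamma:=(2+2nD+4L)D/(L'r_0)$ satisfies $2nD\gamma^{1/q}\le\beta$;
\item $t'\in(0,t]$ with $4L'(t')^{1/q}\le\beta$.
\end{enumerate}
The choice in (iii) is possible. Otherwise there would be $w_n\in\cC$ with $\ell(w_n-z)>tD$ and $\int d_A^2(\nabla w_n)\le D/n$. A weak cluster point would lie in $\cA(z)$ and contradict the hypothesis on $\ell$.

Define on $\cC$ the continuous functional
\[
F(w):=F_0(w)+L\int\Psi_{A(x),t}(\nabla w)+L'\int\Psi_{C,t'}(\nabla w).
\]
Since $0\in K$, all three penalties vanish at $(1-t)z$. Hence $F((1-t)z)\le tD\le\inf_{\cC}F+2tD$. Ekeland's principle \cite{Ek} gives $w\in\cC$ with $F(w)\le tD$, $\|w-(1-t)z\|\le2tD/\beta$ and
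\begin{equation}\label{eq:ek}
F(w')\ge F(w)-\beta\|w'-w\|\qquad\text{for all }w'\in\cC.
\end{equation}

\emph{Step 3. Estimates at $w$.}
Let $Z:=\{\Psi_{A,t}(\nabla w)=r_0t\}$ and $Z':=\{\Psi_{C,t'}(\nabla w)=r_0t'\}$. We have $Lr_0t|Z|\le F(w)-F_0(w)\le2tD$. Outside $Z$, \eqref{eq:unsat} and both parts of \eqref{eq:rho} give $\rho(\nabla w)\le\rho(\nabla z)+2tD$. By (i) and (ii),
\[
E(w)\le E(z)+\|w-z\|+2tD+D|Z|\le3\delta.
\]
Next use \eqref{eq:ek} with $w'=(1-t')w$, at which the last penalty vanishes. The other terms of $F$ are together $(1+2nD+4L)$-Lipschitz on $\cC$, and $\|w'-w\|\le t'D$. Hence $L'r_0t'|Z'|\le(2+2nD+4L)t'D$, that is, $|Z'|\le\gamma$.

\emph{Step 4. The multiplier.}
Let $\sigma=\sigma_1+\sigma_2+\sigma_3$, where
\[
\sigma_1:=n(\nabla d_A^2)(\nabla w),\qquad\sigma_2:=L(\nabla\Psi_{A,t})(\nabla w),\qquad\sigma_3:=L'(\nabla\Psi_{C,t'})(\nabla w),
\]
and let $\sigma':=\sigma-\mathbf 1_{Z'}\sigma_1$. Since $|\sigma_1|\le2nD$, (iv) gives $\|\sigma-\sigma'\|_{L^q}\le\beta$. By \eqref{eq:unsat}, the set $\{\nabla w\notin U\}$ is contained in $Z\cap Z'$, so $\sigma'$ is admissible for $w$. Since $d^2_{A(x)}$ is convex and vanishes on $K$, we have $\sigma_1\in P(\nabla w)^0$. Lemma \ref{le:G}, \eqref{eq:GPsi}, (ii) and (v) now give $\Gamma(w,\sigma')\le2\beta$.

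Take $v_\eta$ from Lemma \ref{le:step}, applied to $\sigma'$. Then
\[
\ell_\sigma(v_\eta)\le(2c\,\theta^{-1/p}+1+c)\beta.
\]
The integrands in $F$ have uniformly Lipschitz gradients, and $\int|\eta\nabla v_\eta|^2\le D^{2-m}(c\eta)^m$ because $w$ and $w+\eta v_\eta$ lie in $\cC$. Thus \eqref{eq:ek} yields
\[
-\beta c\eta\le F(w+\eta v_\eta)-F(w)\le\eta\big(\ell_\sigma(v_\eta)-\ell(v_\eta)\big)+O(\eta^m).
\]
Since $\ell(v)\le\ell(v_\eta)+\eps$, letting $\eta\to0$ gives $\ell(v)\le\eps+(2c\,\theta^{-1/p}+1+2c)\beta$. The numbers $c$ and $\theta$ do not depend on $\beta$, and we let $\beta\to0$.
\end{proof}

\begin{corollary}\label{co:bounded}
There is $M>0$ with the following property. For every $w\in\cC$ with $E(w)\le\delta$ there is $v_w$ such that $\|v_w-v\|\le\eps$ and $\nabla v_w\in[0,M]\,(K-\nabla w)$ a.e.
\end{corollary}

\begin{proof}
Fix $s>0$ with $2s\|v\|\le\delta$, and let $z$ be a point of $\cA(w)$ nearest to $w+sv$. Since $w\in\cA(w)$, we have $\|z-w\|\le2s\|v\|\le\delta$. By \eqref{eq:rho}, $\rho(\nabla z)\le\rho(\nabla w)$. Hence $E(z)\le2\delta$. There is $\ell$ with $\|\ell\|\le1$ that attains its maximum over $\cA(w)$ at $z$ and satisfies $\ell(w+sv-z)=\|w+sv-z\|$. Since $\cA(z)\subset\cA(w)$, Proposition \ref{pr:ekeland} gives
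\[
\|w+sv-z\|=\ell(w-z)+s\,\ell(v)\le s\eps.
\]
Take $v_w:=(z-w)/s$ and $M:=1/s$.
\end{proof}

\begin{lemma}\label{le:polar}
A functional $\ell\in X_p^*$ is nonpositive on $\cV(u)$ if and only if it has the representation described in Theorem \ref{th:A}(b).
\end{lemma}

\begin{proof}
Suppose that $\ell\le0$ on $\cV(u)$. In $C(\cl\Omega,\RR^d\times\RR)$ consider the convex cone $\mathcal Q:=\{(b,a):a\ge0,\ b\in aK\}$ and the subspace of all pairs $(b,a)=(\nabla h-u\nabla a,\,a)$ with $h,a\in C^1(\RR^d)$. For such a pair, $\nabla(h-au)=b-a\nabla u$. Hence $(b,a)\mapsto\ell(h-au)$ is a well-defined linear functional on the subspace, and it is nonpositive on the intersection with $\mathcal Q$. The subspace contains $(0,1)$, which is an interior point of $\mathcal Q$. By Krein's extension theorem \cite[V.5.4]{Sch}, the functional has a continuous extension that is nonpositive on $\mathcal Q$. Write the extension as $\int(\sigma\cdot b-\tau a)\,d\mu$, where $\mu$ is the total variation of its representing measure. This is \eqref{eq:repr}. Testing with $(ak,a)$, for $a\ge0$ and $k$ in a countable dense subset of $K$, gives $\max_{k\in K}\sigma\cdot k\le\tau$ $\mu$-a.e.

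Conversely, suppose that $\ell$ has the representation. Let $v_0\in\cV(u)$ and $\beta>0$, and take $\tilde a$ for $v_0$ as in the proof of Proposition \ref{pr:suff}. By \eqref{eq:atilde} with $y=u$, the function $h:=v_0-\beta u+\tilde au$ satisfies $\nabla h\in u\nabla\tilde a+\tilde aK$. Approximating $h$ by Lemma \ref{le:smooth}(a) and using \eqref{eq:repr}, we get $\ell(v_0-\beta u)\le0$. Let $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}(b)]
By Proposition \ref{pr:suff}, Lemma \ref{le:polar} and the bipolar theorem, it suffices to show that $\ell(v)\le0$ whenever $\ell$ has the representation in question.

Lemma \ref{le:smooth}(b) gives smooth $u_j\in\cC$, converging to $u$ uniformly and in $W^{1,p}$, with $\int R(\nabla u_j,\nabla u)\to0$. For $a\in C^1(\RR^d)$, formula \eqref{eq:repr} with $h=au_j$ reads
\[
\ell\big(a(u_j-u)\big)=\int a\,(\sigma\cdot\nabla u_j-\tau)\,d\mu+\int(u_j-u)\,\sigma\cdot\nabla a\,d\mu.
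\]
The left side and the last integral tend to zero. The functions $\sigma\cdot\nabla u_j$ are uniformly bounded, so they converge to $\tau$ weakly in $L^2(\mu)$. By Mazur's lemma, after passing to convex combinations of tails, they converge strongly. By convexity we still have $\int R(\nabla u_j,\nabla u)\to0$, and so $E(u_j)\to0$ by \eqref{eq:E}.

For large $j$, Corollary \ref{co:bounded} gives $v_j$ with $\|v_j-v\|\le\eps$ and $\nabla v_j\in B_j:=[0,M](K-\nabla u_j)$, where $M$ does not depend on $j$. The multifunction $B_j$ is continuous on $\cl\Omega$, with compact convex values. Approximating $v_j$ by Lemma \ref{le:smooth}(a) and using \eqref{eq:repr} with $a=0$, we obtain
\[
\ell(v_j)\le\int\max_{b\in B_j(x)}\sigma(x)\cdot b\ d\mu(x)\le M\int(\tau-\sigma\cdot\nabla u_j)_+\,d\mu\longrightarrow0.
\]
Hence $\ell(v)\le\eps\|\ell\|$. Since $\eps>0$ was arbitrary, the proof is complete.
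\end{proof}

\section{The main result in $W^{1,1}$}

In this section $p=1$. We shall use the estimate
\begin{equation}\label{eq:dist}
d_{\cS}(h)\le\int R(\nabla w,\nabla h)\qquad\text{for all }h\in X_1,\ w\in\cC.
\end{equation}
To prove it, approximate $w$ by piecewise affine functions as in Lemma \ref{le:smooth}(b), approximate $\nabla h$ in $L^1$ by step functions, and apply Lemma \ref{le:test}(c) in each cell.

\begin{proof}[Proof of Theorem \ref{th:C}]
\emph{Part (a), the inclusion $\supset$.}
Let $v\in\cL(u)\cap\BT_{\cS}(u)$, $\cS\ni y_n\to u$ and $\eta_n\searrow0$. We must show that $d_{\cS}(y_n+\eta_nv)=o(\eta_n)$, and for this we may assume that $\nabla y_n\to\nabla u$ a.e. Put $g_n:=\nabla y_n+\eta_n\nabla v$ and $b_n:=d_S(g_n)/\eta_n$. Then $b_n\le|\nabla v|$, and $b_n\to0$ a.e. because $v\in\cL(u)$.

Fix $\beta>0$, $s>0$ and $z\in\cS$. For large $n$ let
\[
w_n:=(1-\beta\eta_n)\Big(y_n+\frac{\eta_n}s(z-y_n)\Big)\in\cC,\qquad h_n:=\frac{\nabla z-\nabla y_n}s-\nabla v.
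\]
Then $\nabla w_n=(1-\beta\eta_n)(g_n+\eta_nh_n)$. Also, $h_n\to h:=(\nabla z-\nabla u)/s-\nabla v$ a.e. and in $L^1$.

Suppose that $|h_n|+b_n\le\beta r_0$ at some point, and let $\zeta\in S$ be nearest to $g_n$. Then $\nabla w_n=(1-\beta\eta_n)\zeta+\beta\eta_n\xi_0$ with $|\xi_0|\le r_0$. By \eqref{eq:R},
\[
R(\nabla w_n,g_n)\le\eta_n(b_n+\beta D).
\]
At the remaining points we use \eqref{eq:R} and the convex combination of $\nabla y_n,\nabla z\in S$ that defines $w_n$:
\[
R(\nabla w_n,g_n)\le\beta\eta_nD+\frac{\eta_n}s|\nabla z-\nabla y_n|+\eta_n|\nabla v|\le\eta_n(\beta D+|h_n|+2|\nabla v|).
\]
Now \eqref{eq:dist} and dominated convergence give
\[
\limsup_n\frac{d_{\cS}(y_n+\eta_nv)}{\eta_n}\le\beta D+\|h\|_{L^1}+2\int_{\{|h|\ge\beta r_0\}}|\nabla v|.
\]
Since $v\in\BT_{\cS}(u)$, we can choose $s$ and $z$ so that $\|h\|_{L^1}$ is arbitrarily small. The left side is therefore at most $\beta D$, for every $\beta>0$.

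\emph{Part (a), the inclusion $\subset$.}
Let $v\in\CT_{\cS}(u)\subset\BT_{\cS}(u)$. By Theorem \ref{th:Ev}, it suffices to show that $\nabla v\in\CT_{\Sel_1(S)}(\nabla u)$. This means that
\begin{equation}\label{eq:goal}
\int d_S(g_n+\eta_n\nabla v)=o(\eta_n)
\end{equation}
whenever $\Sel_1(S)\ni g_n\to\nabla u$ and $\eta_n\searrow0$. Changing $g_n$ by $o(\eta_n)$ in $L^1$, we may assume that it is an $S$-valued step function.

Choose $t_n\to0$ in $(0,1)$ with $\|g_n-\nabla u\|_{L^1}=o(t_n)$. By Lemma \ref{le:smooth}(b), there are piecewise affine $w_n$ with $\nabla w_n\in U$ and $\|w_n-(1-t_n)u\|=o(t_n)$. Then $\nabla w_n=(1-t_n)g_n+t_n\xi_n$, where the step functions $\xi_n$ tend to $0$ in $L^1$. In particular, $|\{\xi_n\notin U\}|\to0$. Apply the second assertion of Lemma \ref{le:test}(b), with $t=\kappa=t_n$, in the cells where $\xi_n\in U$, and its first assertion in the other cells. We obtain $y_n\in\cS$ with $|\{\nabla y_n\ne g_n\}|\to0$. Hence $y_n\to u$, and
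\[
\int d_S(g_n+\eta_n\nabla v)\le d_{\cS}(y_n+\eta_nv)+\eta_n\int_{\{\nabla y_n\ne g_n\}}|\nabla v|=o(\eta_n).
\]
This proves \eqref{eq:goal}.

\emph{Parts (b) and (c).}
In both cases there is $L$ such that $\rho(\xi)\le L\,d_S(\xi)$ for all $\xi\in C$ sufficiently close to the essential range of $\nabla u$. In case (b) this holds because $\rho$ vanishes on $S$ and is Lipschitz on compact subsets of $U$. In case (c), let $\xi\in C\setminus S$, and let $\zeta\in S$ be nearest to $\xi$. Extend the segment from $\zeta$ through $\xi$ to a point $\zeta'\in\partial C\subset S$. If $\xi=(1-t)\zeta+t\zeta'$, then
\[
\rho(\xi)\le(1-t)|\zeta-\xi|+t|\zeta'-\xi|=2(1-t)\,d_S(\xi).
\]

Let $v\in\cL(u)$ and $v_1\in\cone(\cC-u)$. The gradient of $v_1$ is bounded, and $u+sv_1\in\cC$ for small $s>0$. By \eqref{eq:dist}, for small $s$,
\begin{align*}
d_{\cS}(u+sv)&\le\int\rho(\nabla u+s\nabla v_1)+s\|v-v_1\|\\
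&\le L\int d_S(\nabla u+s\nabla v)+(L+1)s\|v-v_1\|.
\end{align*}
The last integral is $o(s)$ by dominated convergence. Therefore
\[
\cL(u)\cap\cl{\cone}\,(\cC-u)\subset\BT_{\cS}(u)\subset\cl{\cone}\,(\cC-u).
\]
Together with (a), this proves (c). It also proves (b), since in that case $\cone(\cC-u)$ contains all Lipschitz functions and is dense in $X_1$.
\end{proof}

\section{Applications}

Without star-shapedness, multiplier rules in $W^{1,p}$, $p>1$, carry no information, even in their approximate form.

\begin{corollary}\label{co:kkt}
Let $1<p<\infty$, let $S$ not be star-shaped, and let $F\in C^1(X_p)$. For \emph{every} $u\in\Sol_p(S)$ there are $y_n\to u$ in $\Sol_p(S)$ and bounded fields $\nu_n$ of proximal normals to $S$ at $\nabla y_n$ such that
\[
\|F'(y_n)+\ell_{\nu_n}\|_{X_p^*}\to0.
\]
Moreover, the limiting normal cone to $\Sol_p(S)$ at $u$ is all of $X_p^*$, whether it is defined with strong or with weak limits.
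\end{corollary}

\begin{proof}
Here $P(\xi)^0=\RR^d$, so Theorem \ref{th:B} applies to every element of $X_p^*$, and in particular to $-F'(u)$.
\end{proof}

Local minimizers over $\Sol_p(S)$ are the same for all finite $p$. If the objective $F$ is locally Lipschitz on $X_1$, Clarke's rule \cite{Cl} gives at a local minimizer a generalized gradient $\ell$ of $F$ that is nonnegative on the cone of Theorem \ref{th:C}. So the choice of exponent can decide whether the multiplier rule says anything.

\begin{corollary}
Let $1<p<\infty$, let $\Omega$ be convex, and let $S$ be the closure of its interior. Then \eqref{eq:question} holds at every affine $u\in\Sol_p(S)$ if and only if $S$ is convex.
\end{corollary}

\begin{proof}
If $\xi\in\inte S$, then \eqref{eq:question} and Theorem \ref{th:A}(c) give $P(\xi)=\RR^d$, and hence $\xi\in K$. Thus $S=K$ is convex. Conversely, if $S$ is convex, then $P(\xi)=\CT_S(\xi)$ for all $\xi\in S$.
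\end{proof}

\begin{example}[The eikonal equation]
Let $S$ be the unit sphere and $|\nabla u|=1$ a.e. If $v$ is Lipschitz and $\nabla u\cdot\nabla v=0$ a.e., then $u+s(v-\beta u)\in\Sol_1(\co S)$ for every $\beta>0$ and all small $s>0$. By Theorem \ref{th:C}(c), every Lipschitz solution of the linearized equation is a Clarke tangent in $W^{1,1}$. By Theorem \ref{th:A}(a), no nonconstant function is a Clarke tangent in $W^{1,p}$ for $1<p<\infty$. At $u=x_1$ this excludes even $v=x_2$, the velocity of the curve of affine solutions $x_1\cos s+x_2\sin s$.
\end{example}

\begin{example}[An inactive constraint]
Let $\Omega\subset\RR^2$ be convex and
\[
S=([0,2]\times[0,1])\cup([0,1]\times[0,2]),
\]
so that $K=[0,1]^2$. Let $\nabla u\equiv(3/2,1/2)\in\inte S$. For $p=1$ the Clarke cone is the whole space. For $1<p<\infty$ it is $\{v:\partial_1v+|\partial_2v|\le0\ \text{a.e.}\}$.
\end{example}

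\begin{example}[A constraint acting on a null set]\label{ex:null}
Let $\Omega=(0,1/2)\times(-1,1)$, $S=\clBB$ and $u=x_1\cos x_2$. Then $|\nabla u|<1$ a.e., so $\CT_S(\nabla u)=P(\nabla u)=\RR^2$ a.e. However, $y-u$ is nonincreasing on $\{x_2=0\}$ for every $y\in\Sol_p(S)$. By continuity of the trace, $v=x_1$ is not a Bouligand tangent for any $p$. Thus the inclusion in Theorem \ref{th:A}(a) can be strict, and the second set in Theorem \ref{th:C}(a) and (c) cannot be dropped.
\end{example}

\begin{remark}[Dirichlet conditions]
Replace $X_p$ by $W_0^{1,p}(\Omega)$. Theorems \ref{th:A}(a), \ref{th:B} and \ref{th:C} and Corollary \ref{co:kkt} remain true if $0\in\inte\co S$. The tangent cone formula in Theorem \ref{th:A}(b) remains true if $0\in\inte K$. Indeed, no translation of $S$ is then needed, and test functions preserve boundary values. For these statements Lemma \ref{le:smooth}(a) is used only when $0\in A(x)$ for all $x$. In that case, mollifying $\operatorname{sgn}(w)(|w|-1/n)_+$ gives approximations in $C_c^\infty(\Omega)$. In \eqref{eq:repr} one takes $h\in C^1_c(\Omega)$. The rest of the proofs is unchanged.
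\end{remark}

\end{document}
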